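\documentclass[letterpaper,10pt]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{On the Number of Predefined Packet Pairs Needed for Exact Priority Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the PacketEconomy of Efraimidis and Koutsiamanis, the $q$ packets of a router
queue meet in $\Theta(q)$ random pairs per round and trade positions. Even the
highest bidder waits $\Theta(\sqrt q)$ rounds on average. We study the best
pairing that is fixed in advance but may vary from round to round. We assume a
full, initially ordered queue, linear delay costs, and no binding budgets or
delay limits. We show that two trading periods and $O(\log q\log\log q)$ pairs
per round suffice to serve the highest bidder in every round. One period is not
enough, and $\log_2(q-1)$ pairs per round are necessary on average. This gives a
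priority queue made only of comparators that beats the $O(\log^2 q)$ cost of
merging-based queues. If a waiting packet may lose its value once every $g$
rounds, where $1\le g\le q^{1/\log\log q}$, we prove that the optimal number of
pairs per round is $\Theta(\log^2 q/\log 2g)$.
\end{abstract}

\section{Introduction}

Efraimidis and Koutsiamanis~\cite{EK} introduced the PacketEconomy, a router
queue in which waiting packets buy and sell positions. The router does not rank
the packets. It only pairs positions, without regard to their occupants, and two
paired packets swap if both gain. With uniformly random pairs and a constant
number of trading periods per round, a packet that outbids all others has average
delay $\Theta(\sqrt q)$ in a queue of length $q$. The same work observes that,
without deadlines, it is optimal to serve the packet with the highest cost of
delay (Smith's rule~\cite{Smith}). It regards optimal service as out of reach for
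constant parallel time per round.

We call a pairing \emph{exact} if the trades always produce this service order,
and we ask how few pairs an exact pairing needs. A trade acts as a comparator, so
this is also a question about data structures. Comparator networks sort $n$ keys
with $O(\log n)$ comparators per key~\cite{AKS}. How many do they need per
operation to maintain a priority queue?

Systolic and register-array queues~\cite{Leiserson,HLC} use a constant number of
comparator layers per operation, as few as two, but $\Theta(q)$ comparators;
see~\cite{WR} for a recent comparison. Exactness in constant parallel time is
therefore not new in itself. Data-independent priority queues based on merging
take $O(\log^2 q)$ amortized operations~\cite{Toft,MZ}; see also~\cite{MDPB}.
To our knowledge, this is the best published bound attainable with comparators
alone.

Logarithmic cost is known in stronger models. Pipelined heaps~\cite{BL} choose
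their comparisons adaptively. The oblivious queues of~\cite{JLS,Shi,TV} move
items according to control information other than the order of the two items
exchanged, which a voluntary trade cannot do. For lower bounds, $\Omega(\log q)$
holds for all oblivious priority queues~\cite{JLN}. Alekseev~\cite{Alekseev}
bounded the size of selection networks, and Brodal and Pinotti~\cite{BP} related
that problem to networks that build a heap once.

\vspace{0.2cm}
\noindent
{\bf Contribution.} We work in the model of Section~\ref{sec:model}: a full,
initially ordered queue, arbitrary arrivals, linear delay costs, and no binding
budgets or delay limits. Upper bounds hold in every round, and lower bounds hold
for the long-run average.
\begin{itemize}
\renewcommand{\labelitemi}{$\bullet$}
\item If prices never change, there is an exact pairing with two trading periods
and $O(\log q\log\log q)$ pairs per round (Theorem~\ref{the:two}).
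\item No exact pairing has one trading period per round, or fewer than
$\log(q-1)$ pairs per round (Theorem~\ref{the:basic}). The number of periods is
thus optimal. The number of pairs is optimal up to a factor $O(\log\log q)$, a
gap that we do not close.
\item If packets may expire in the queue, at least $g$ rounds apart, then $O(1)$
periods and $O(\log q\log\log q+\log^2 q/\log 2g)$ pairs per round suffice
(Theorem~\ref{the:expiryUB}), and $\Omega(\log^2 q/\log 2g)$ pairs are necessary
for any number of periods (Theorems~\ref{the:basic} and~\ref{the:expiryLB}).
The bounds match for $1\le g\le q^{1/\log\log q}$.
\end{itemize}

\noindent
{\bf Outline.} Section~\ref{sec:prelim} collects facts about comparator networks,
and Section~\ref{sec:model} defines the economy. Section~\ref{sec:batch} contains
the recursion that breaks the $\log^2 q$ bound. We turn it into a pairing in
Section~\ref{sec:exact}, prove the lower bounds in Section~\ref{sec:lower}, and
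conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Comparator Network Terminology}

A \emph{comparator} takes the keys on two wires and outputs their minimum and
their maximum. A \emph{layer} is a set of comparators on disjoint wires. The
\emph{size} of a network is its number of comparators, and its \emph{depth} is
its number of layers. Our networks are online: between layers they may receive
keys on new wires and emit the keys on designated wires. All of this is fixed in
advance.

We often pad a set of keys with \emph{dummies}, which are larger than all real
keys. The wires that carry dummies do not depend on the real keys. They can
therefore be deleted, and every comparator that touches one becomes a plain wire
or disappears. Logarithms are to base two.

\subsection{Sorting, Selection and Disturbed Runs}

We use two published results. First, $n$ keys can be sorted by a network of depth
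$O(\log n)$ and size $O(n\log n)$~\cite{AKS}; every sort below uses this network.
Second, a network on $m$ wires that always brings the $k$ largest inputs to $k$
designated wires has size at least
\begin{equation}
\label{equ:alekseev}
(m-k)\lceil\log(k+1)\rceil
\end{equation}
(\cite{Alekseev}; see \cite[Section 5.3.4]{Knuth}). Comparators commute with
non-decreasing maps, so \eqref{equ:alekseev} also applies to a network that is
only known to be correct on inputs from $\{0,1\}^m$.

The following observation will let us handle expiries. A wire is \emph{terminal}
if its key is emitted or is still held when the network stops.

\begin{lemma}
\label{lem:robust}
Let $W$ be a set of terminal wires and $v$ another terminal wire. Suppose that in
some run no key on $W$ exceeds the key on $v$. Repeat the run with the same
inputs, but at most $E$ times replace the key on some wire by a larger one. Then
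at most $E$ keys on $W$ exceed the key on $v$.
\end{lemma}

\begin{proof}
Let $x$ be the key on $v$ in the second run, and call a key small if it is at
most $x$. By monotonicity, each wire carries at least as large a key in the
second run as in the first. Hence every terminal that is small in the second run
is small in the first, and all of $W$ is small in the first. Comparators preserve
the number of small keys, and the replacements lower it by at most $E$. So at
most $E$ terminals are small in the first run only. \qed
\end{proof}

\section{An Economy with Predefined Pairs}
\label{sec:model}

\textbf{The Queue.}
As in~\cite{EK}, the queue has positions $0,\dots,q-1$; we assume $q\ge4$. In
each round $t=1,2,\dots$ the packets advance by one position, a new packet enters
at position $q-1$, and the packet at position $0$ is served. The other packets
are \emph{idle} and take part in $b$ trading periods.

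\textbf{Trades.}
Each packet has a \emph{price} $c\ge0$, its cost per round of delay. Let
positions $i<j$ be paired, and let their packets have prices $c$ and $c'$. They
swap exactly when $c'>c$. In that case any payment strictly between $c(j-i)$ and
$c'(j-i)$ benefits both. This is the rule of~\cite{EK} for rate-based flows when
budgets and delay limits do not bind. We do not treat the balance-dependent
prices of window-based flows.

\textbf{Expiries.}
Just before the trading periods of a round, one idle packet may \emph{expire}:
its price drops to $0$ and it stays where it is. Expiries are at least $g\ge1$
rounds apart, and $g=\infty$ means that there are none. An expiry models a packet
whose value has run out. This feature is our addition. In~\cite{EK} a packet
instead refuses any trade that would make it late.

\textbf{Pairing Schemes.}
A \emph{scheme} fixes a set of disjoint pairs of positions in $\{1,\dots,q-1\}$
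for every period of every round. It may depend on $q$ and $g$, but not on prices,
expiries or earlier trades.

\begin{definition}
A scheme is \emph{exact} if, at the end of every round, position $1$ holds an
idle packet of maximum price. This must hold for all prices of the arriving
packets and all permitted expiries, whenever the prices at positions
$1,\dots,q-2$ are non-increasing at the start of round~$1$.
\end{definition}

\textbf{Machines.}
It is easier to design an online network without reference to positions. A
\emph{machine} starts with $q-2$ keys, the $r$-th smallest on a fixed wire for
each $r$. In each round it receives one key, applies $b$ layers and emits one
key. An expiry replaces a key by a larger one before the layers of a round. All
real key values used in a run are distinct. The machine is exact if it always
emits its smallest key. The next lemma is an online form of the usual untangling
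of comparator networks~\cite[Section 5.3.4]{Knuth}.

\begin{lemma}
\label{lem:untangle}
An exact machine yields an exact scheme with one trading period for each layer
and one pair for each comparator.
\end{lemma}

\begin{proof}
Run the machine on the keys $1,2,3,\dots$ in this order, without expiries. In
round $t$ it holds $t,\dots,t+q-2$. Give label $i$ to the wire that carries
$t+i-1$. The new wire of each round has label $q-1$, the emitted wire has label
$1$, and the other labels drop by one between rounds. A comparator with input
labels $i<j$ has label $i$ on its minimum and $j$ on its maximum. For this
comparator, pair the positions $i$ and $j$. By induction, in every run the key at
position $i$ equals the key on the wire labelled $i$, where a smaller key stands
for a higher price.

Now take a finite run of the economy, possibly with equal prices. Break ties to
obtain distinct keys, increasing along the initial queue. For each expiry use a
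key larger than all original keys and all earlier replacements. The negated
prices are the image of these keys under a non-decreasing map. That map commutes
with comparators, so this run is also served exactly. \qed
\end{proof}

\section{Serving Packets in Batches}
\label{sec:batch}

\begin{definition}
An \emph{$(m,K)$-queue} is a network that starts with $mK$ keys in any order and
runs for $K$ steps. In each step it applies comparators, emits its $m$ smallest
keys in any order, and then receives $2m$ new keys. Let $S(m,K)$ be the least
size of such a network, and let $f(m,K)=S(m,K)/(mK)$.
\end{definition}

We alternate two reductions. The first splits time at its square root, in the
manner of~\cite{vEB}, at the expense of larger batches. The second replaces large
batches by small ones in many parallel queues, which we call \emph{columns}. Both
preserve the cost per key almost exactly, and this is what allows us to iterate
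them.

\subsection{The Two Reductions}

\begin{lemma}
\label{lem:time}
$f(m,K^2)\le f(mK,K)+f(m,K)$.
\end{lemma}

\begin{proof}
Load the $mK^2$ keys into an outer $(mK,K)$-queue and proceed in $K$ phases. In
each phase the outer queue emits $mK$ keys, which start a fresh inner
$(m,K)$-queue. The inner queue performs the next $K$ steps. It ends with $2mK$
keys, which the outer queue receives. Before each emission, the inner queue still
holds at least $m$ of its starting keys, and none of these exceeds a key of the
outer queue. Its $m$ smallest keys are thus the $m$ smallest overall. Hence
$S(m,K^2)\le S(mK,K)+K\,S(m,K)$. \qed
\end{proof}

To \emph{deal} a batch to $s$ columns is to sort it and give its $i$-th key to
column $i\bmod s$. In a \emph{draw}, every column emits its $R$ smallest keys.
Dealing keeps the columns balanced at every threshold, as in odd-even
merging~\cite{Batcher} and columnsort~\cite{Leighton}. Sanders~\cite{Sanders}
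balances parallel priority queues in a related way by random placement.

\begin{lemma}
\label{lem:deal}
Suppose that real keys enter $s$ columns only by deals and leave only by draws.
Consider a draw preceded by at most $k$ deals, and a key $x$ that it leaves in a
column. Then at least $s(R-k)$ of the keys in this draw are at most $x$.
\end{lemma}

\begin{proof}
We may assume that $x$ is real. Let $z_c$ be the number of keys at most $x$ in
column $c$, and follow the spread $\max_c z_c-\min_c z_c$ from the start, when it
is zero. A deal raises it by at most one. A draw replaces each $z_c$ by
$\max(z_c-R,0)$ and does not raise it. Just before the given draw, the column of
$x$ has $z_c>R$. Hence every column has $z_c>R-k$ and emits at least $R-k$ keys
that are at most $x$. \qed
\end{proof}

\begin{lemma}
\label{lem:columns}
There is a constant $C$ such that, for $K\ge2$ and $K^3<m\le K^7$,
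\[
f(m,K)\le(1+3/K)\bigl(f(K^2,K)+C\log K\bigr)\;.
\]
\end{lemma}

\begin{proof}
Let $R=K^2$ and $s=\lceil m/(R-K)\rceil$. Then
\[
m\le sR\le \frac{mK}{K-1}+K^2\le(1+3/K)\,m\;.
\]
Take $s$ columns, each an $(R,K)$-queue. Pad the starting keys to $sRK$ and deal
them. In each step, draw, sort the $sR$ drawn keys and emit the $m$ smallest.
Combine the other $sR-m$ with the $2m$ new keys, pad to $2sR$, and deal them
before the next draw.

At each draw all keys are in the columns, and there have been at most $K$ deals.
Since $s(R-K)\ge m$, Lemma~\ref{lem:deal} shows that the emitted keys are the $m$
smallest. The columns have total size $sRK\,f(R,K)$. The sorts have total size
$O(sRK\log(sRK))=O(sRK\log K)$. Divide by $mK$. \qed
\end{proof}

Let $\mathcal K=\{2,4,16,256,\dots\}$ be the set of the numbers $K_i=2^{2^i}$.

\begin{theorem}
\label{the:batch}
For $K\in\mathcal K$ with $K\ge4$, and $m\le K^3$, we have
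$f(m,K)=O(\log K\log\log K)$.
\end{theorem}

\begin{proof}
Let $h(K)=\max_{m\le K^3}f(m,K)$. By Lemma~\ref{lem:columns},
$f(m,K)\le(1+3/K)(h(K)+C\log K)$ for all $m\le K^7$. Applying
Lemma~\ref{lem:time} to each $m\le K^6$ gives
\[
h(K^2)\le2(1+3/K)\bigl(h(K)+C\log K\bigr)\;.
\]
Thus $a_i=h(K_i)/2^i$ satisfies $a_{i+1}\le(1+3/K_i)(a_i+C)$. The product
$\prod_i(1+3/K_i)$ converges and $a_0$ is a constant, so $a_i=O(i+1)$. \qed
\end{proof}

For $m=1$ this already handles any prescribed sequence of $K\in\mathcal K$
insertions and deletions of the minimum, with $O(\log K\log\log K)$ comparators
per operation on average. Start with dummies, and for an insertion put the
emitted key back together with the new one.

\subsection{Spreading the Work}

Theorem~\ref{the:batch} bounds only the total size, and single steps can be
expensive. We even out the cost by running the columns out of phase.

\begin{lemma}
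\label{lem:block}
Let $N\in\mathcal K$ with $N\ge16$, let $m\ge N^3$ be a power of two, and let
$w=64m$. There is a network, called an \emph{$(m,N)$-block}, that starts with no
real keys and runs for $N/2$ steps. In each step it receives at most $w$ keys and
then emits its $d$ smallest, where $0\le d\le w$. These numbers may be prescribed
in advance for each step. Every step has size
$O(m\log m+m\log N\log\log N)$ and depth $O(m^{2/3}\log^2m)$.
\end{lemma}

\begin{proof}
Take $s=2w/N$ copies of an optimal $(N,N)$-queue and divide them into $N/2$
groups of $4w/N^2$ columns. For $a=1,\dots,N/2$, the columns of group $a$ start
filled with dummies, just after the emission of their step $a$.

In step $k$ of the block, take the new keys and the keys left over from the
previous draw. There are at most $w+sN=3w$ of them. Pad them to $2sN=4w$ and
deal. The columns of group $a$ then run up to the emission of their step
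$a+k\le N$. Sort the $2w$ drawn keys and emit the $d$ smallest. This is correct
by Lemma~\ref{lem:deal}, because $s(N-k)\ge w$.

The groups execute different steps of the same network. Together they therefore
use at most $(4w/N^2)\,S(N,N)=O(w\log N\log\log N)$ comparators. Their depth is
at most $S(N,N)=O(m^{2/3}\log^2m)$. The two sorts add size $O(w\log w)$ and depth
$O(\log w)$. \qed
\end{proof}

\section{Exact Service with Few Pairs}
\label{sec:exact}

The machine consists of a \emph{front} of constant size, which receives and emits
the keys, and of \emph{stages} $0,\dots,J$, which work at ever slower rates. Both
scenarios below use the same stages, with the constants
\[
(u,\lambda)=(1,1)\ \text{ if } g=\infty,\qquad
(u,\lambda)=(10,2)\ \text{ if } g<\infty\;.
\]

\textbf{Ranks.}
Time $t$ is the end of round $t$, and time $0$ is the start. The \emph{rank}
$\rho_t(x)$ of a value $x$ is the number of keys smaller than $x$ that the
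machine holds at time $t$. Dummies have rank $\infty$. In each round at most
$\lambda$ keys are emitted or replaced, so
\begin{equation}
\label{equ:age}
\rho_{t+1}(x)\ge\rho_t(x)-\lambda\;.
\end{equation}
Since $\rho_t$ is non-decreasing in $x$, the same bound applies to a key that is
itself replaced. We keep every key at a rank large enough that it is processed
again before it can be needed. An invariant of this kind appears
in~\cite[Lemma 4]{TV}.

\subsection{The Stages}

Let $m_0\ge16^3$ be a sufficiently large constant power of two. Let $N_j$ be the
largest $N\in\mathcal K$ with $N\le16g$ and $N^3\le m_j$, and let
$m_{j+1}=m_jN_j/4$. Then $N_j\ge16$ and $m_{j+1}\ge4m_j$. Let $J\ge0$ be the
least index with $m_{J+1}\ge q$.

We describe stage $j$, writing $m=m_j$ and $M=m_{j+1}$. Its \emph{steps} run
between consecutive multiples of $m$, and its \emph{epochs} between consecutive
multiples of $M$. It has two $(m,N_j)$-blocks, \textsf{Old} and \textsf{New},
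whose lifetimes overlap as in global rebuilding~\cite{Overmars}. At the start of
each step it gets an \emph{inbox} of $um$ keys from below, that is, from stage
$j-1$ or, for $j=0$, from the front. At the start of each epoch it gets a
\emph{reserve} of $uM$ keys from stage $j+1$. A step does the following.
\begin{enumerate}
\item \textsf{Old} receives nothing and emits $4um$ keys.
\item \textsf{New} receives these keys, the inbox, and the next $um$ keys of the
reserve. This is $6um\le64m$ keys. It then emits $um$ keys.
\item At the end of the step these $um$ keys are \emph{delivered} below. For
$j\ge1$ they form the next reserve of stage $j-1$.
\end{enumerate}
At the end of an epoch, \textsf{New} holds at most $5uM$ real keys. It becomes
\textsf{Old}, and a fresh block becomes \textsf{New}. One epoch later the same
block holds at most $uM$ real keys. These, padded to $uM$, form the next inbox of
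stage $j+1$, and the block is discarded. The reserves of stage $J$ consist of
dummies. We show below that its discarded blocks hold no real keys.

A block lives for $N_j/2$ steps. For finite $g$ this is at most $8gm$ rounds. In
both scenarios, therefore,
\begin{equation}
\label{equ:few}
\text{a block of stage $j$ suffers at most $(u-\lambda)m_j$ expiries.}
\end{equation}

\textbf{The Initial State.}
The keys of rank less than $3um_0$ start in the front. The keys with rank in
$[3um_j,3um_{j+1})$ start in the block \textsf{Old} of stage $j$. We place them
where they would be if that block had received them in increasing order in its
first $N_j/4$ steps, at most $3um_j$ per step, and had emitted nothing. This
placement depends only on their order. The first inboxes and reserves consist of
dummies.

The \emph{active} keys of a step are those that, at its start, lie in the two
blocks, in the inbox, or in the part of the reserve that the step uses.

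\begin{lemma}
\label{lem:invariant}
Suppose that, up to time $T$, every key in an inbox of stage $0$ has rank at
least $3um_0$ at the start of its step. Then for every $j$ and every step of
stage $j$ that starts at a time $t\le T$, all active keys $x$ satisfy
$\rho_t(x)\ge3um_j$. Moreover, stage $J$ discards no real key up to time $T$.
\end{lemma}

\begin{proof}
We use induction on $t$, for all stages at once. The case $t=0$ holds by
construction. Let $t>0$, $m=m_j$, $M=m_{j+1}$, and let $x$ be a real active key.

\emph{The key comes from the reserve.} Then it was active in a step of stage
$j+1$ that started less than $2M$ rounds ago. By \eqref{equ:age},
$\rho_t(x)\ge3uM-2\lambda M\ge uM\ge3um$.

\emph{The key is in a block.} That block emitted at least $um$ keys in the
previous step. Without expiries, none of them would exceed a key left in the
block. By Lemma~\ref{lem:robust} and \eqref{equ:few}, at least
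$um-(u-\lambda)m=\lambda m$ of them are smaller than $x$. They stem from distinct
keys that were active at time $t-m$ and were no larger then. The smallest of
those had rank at least $3um$. Hence $\rho_{t-m}(x)\ge3um+\lambda m$, and
\eqref{equ:age} gives $\rho_t(x)\ge3um$.

\emph{The key is in the inbox.} For $j=0$ use the hypothesis. For $j\ge1$, the
key was left in the block \textsf{Old} of stage $j-1$ after the epoch from $t-m$
to $t$. In that epoch the block received nothing and emitted $4um$ keys. Without
expiries, none of them would exceed a key left in the block. By
Lemma~\ref{lem:robust} and \eqref{equ:few}, at least $4um-(u-\lambda)m$ of them
are smaller than $x$. They stem from distinct keys that were held at time $t-m$
and were no larger then. Again $\rho_{t-m}(x)\ge3um+\lambda m$ and
$\rho_t(x)\ge3um$.

By the last argument, a real key discarded by stage $J$ would have rank at least
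$3um_{J+1}>q$, which is impossible. \qed
\end{proof}

Under the hypothesis of the lemma, \eqref{equ:age} shows that an active key of
stage $j$ has rank at least $2um_j$ throughout its step. A key waiting in the
reserve has rank at least $um_{j+1}$. Consequently,
\begin{equation}
\label{equ:safe}
\text{keys held or just delivered by a stage have rank at least $2um_0$.}
\end{equation}

\begin{lemma}
\label{lem:cost}
The stages can be run with two layers and
$O(\log q\log\log q+\log^2q/\log2g)$ comparators in every round. The second term
is absent for $g=\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}, a step of stage $j$ has size at most $p_jm_j$ for an
integer $p_j=O(\log m_j+\log N_j\log\log N_j)$. Its depth is at most $m_j$ if the
constant $m_0$ is large enough. Cut each layer into pieces of at most $p_j$
comparators, with at most one incomplete piece. This gives at most $2m_j$ layers,
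which we execute two per round. The stages use disjoint wires and run in
parallel. It remains to bound $\sum_jp_j$.

We have $m_J\le\max(q,m_0)$ and $m_j\sqrt{N_j}\le m_{j+1}\le m_j^{4/3}$. Hence
$\sum_j\log N_j\le2\log m_{J+1}=O(\log q)$, and the terms $\log N_j\log\log N_j$
sum to $O(\log q\log\log q)$.

The maximality of $N_j$ gives $N_j^2>\min(16g,m_j^{1/3})$. If $m_j^{1/3}\le16g$,
then $\log m_{j+1}\ge\frac{13}{12}\log m_j$, so the terms $\log m_j$ of these
stages sum to $O(\log q)$. Every other stage has $m_{j+1}\ge(16g)^{1/4}m_j$.
There are $O(1+\log q/\log2g)$ such stages, and each has $\log m_j=O(\log q)$.
\qed
\end{proof}

\subsection{Scenario 1: Constant Prices}

The front must pass on keys of high rank and accept keys of lower rank. Here it
must do so with only two layers per round.

\begin{theorem}
\label{the:two}
For $q\ge4$ and $g=\infty$ there is an exact scheme with two trading periods and
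$O(\log q\log\log q)$ pairs in every round.
\end{theorem}

\begin{proof}
Recall that $u=\lambda=1$. Let $n=4m_0$. The front has cells $G_0,\dots,G_n$.
Between rounds $G_0$ holds three keys and every other cell holds four. Initially
the key of rank $r<3m_0$, if there is one, lies in $G_r$, and the remaining
places hold dummies.

In each round the new key joins $G_0$. In the first layer each cell compares its
keys in two pairs. In the second it compares the two minima, and also the two
maxima. This yields the minimum of the cell, its maximum, and two middle keys.
They move as follows.
\begin{itemize}
\item The minimum of $G_r$ goes to $G_{r-1}$, and that of $G_0$ is emitted.
\item The middle keys stay.
\item The maximum of $G_r$ goes to $G_{\min(r+2,n)}$ if $r<n$. The maximum of
$G_n$ leaves the cells. At each positive multiple of $m_0$, the last $m_0$ keys
to leave form the inbox of stage $0$.
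\item $G_1$ takes one key from the latest delivery that stage $0$ made before
this round, or a dummy in the first $m_0$ rounds.
\end{itemize}
This restores the number of keys in every cell.

We claim that between rounds all keys in $G_r$ have rank at least $r$, and that
the hypothesis of Lemma~\ref{lem:invariant} holds. We prove both by induction on
time. An arrival lowers no rank. A middle key exceeds the minimum of its cell,
and the maximum exceeds three keys of its cell. After the emission, therefore,
the minimum, the middle keys and the maximum of $G_r$ have ranks at least $r-1$,
$r$ and $r+2$, respectively. By \eqref{equ:safe}, a key has rank at least $2m_0$
when it is delivered. It enters $G_1$ within $m_0$ rounds, with rank at least
$m_0\ge1$. A key leaves $G_n$ with rank at least $n+2$ and waits less than $m_0$
rounds for its step, so its rank stays above $3m_0$. This proves the claim.

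Between rounds, every key outside $G_0$ thus has positive rank. The smallest key
of the next round therefore lies in $G_0$ and is emitted. The front has constant
size, so Lemmas~\ref{lem:cost} and~\ref{lem:untangle} complete the proof. \qed
\end{proof}

Under this scheme the trades carry out Smith's rule for every blend of prices. In
particular, a new packet that outbids all others has delay $2$, the least
possible in the PacketEconomy.

\subsection{Scenario 2: Expiring Packets}

\begin{theorem}
\label{the:expiryUB}
For $q\ge4$ and $1\le g<\infty$ there is an exact scheme with $O(1)$ trading
periods and $O(\log q\log\log q+\log^2q/\log2g)$ pairs in every round.
\end{theorem}

\begin{proof}
The front holds $4um_0$ keys, including dummies. In each round it sorts them
together with the new key and emits the smallest. At each positive multiple of
$m_0$ it passes its $um_0$ largest keys to stage $0$ as the inbox, and replaces
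them by the delivery of stage $0$. A real key in the inbox exceeds the $3um_0$
keys that stay, so Lemma~\ref{lem:invariant} applies.

By \eqref{equ:safe}, every key in a stage has at least two smaller keys at the
end of a round. At most one of these expires before the next trades. Hence the
smallest key is always in the front. The front has constant size and depth, and
Lemmas~\ref{lem:cost} and~\ref{lem:untangle} apply. \qed
\end{proof}

\section{The Limits of Predefined Pairing}
\label{sec:lower}

Let $P(T)$ be the number of pairs that a scheme uses in its first $T$ rounds.

\begin{theorem}
\label{the:basic}
Let $q\ge4$ and $1\le g\le\infty$. No scheme with one trading period per round is
exact. Every exact scheme has $P(T)\ge(T-q)\log(q-1)$.
\end{theorem}

\begin{proof}
We use no expiries. Suppose that $b=1$. In any round the new packet may be the
only one with a positive price, so positions $1$ and $q-1$ must always be paired.
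Give price $1$ to the packets at these two positions in round $1$, and price $0$
to all others. No trade occurs in round $1$. In round $2$ the only idle packet of
price $1$ is at position $q-2\notin\{1,q-1\}$, and it cannot reach position $1$.

For the second statement, use distinct positive prices. In each round the new
price can be put in any of $q-1$ places in the order of the other idle packets.
This gives $(q-1)^T$ sequences of choices. The outcomes of the $P(T)$ meetings
determine which packet ends each round at position $1$. Of two packets that are
idle together, the first to do so has the higher price. The outcomes and the
price order of the $q-2$ remaining packets therefore determine all the choices.
Hence $(q-1)^T\le2^{P(T)}(q-2)!\le 2^{P(T)}(q-1)^q$. \qed
\end{proof}

\subsection{The Effect of Expiries}

Expiries can write an arbitrary pattern into a stretch of the queue shortly
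before it reaches the head. The scheme must then contain a selection network for
that stretch. We show that networks for stretches of very different lengths share
few pairs on average, so that their sizes add up.

\begin{theorem}
\label{the:expiryLB}
Let $g\ge1$ and $(2g)^3\le q-2$. Every exact scheme, with any number of trading
periods, satisfies
\[
P(T)\ge(T-2q)\,\frac{\log^2(q-2)}{400\log2g}\;.
\]
This holds even if exactness is required only for prices in $\{0,1\}$.
\end{theorem}

\begin{proof}
Call position $i$ in round $t$ \emph{slot} $t+i-1$. A packet changes its slot
only by trading, and slot $t$ is at position $1$ in round $t$. Let $A$ be the
largest integer with $(2g)^{2A+1}\le q-2$. Then $A\ge1$ and
\begin{equation}
\label{equ:A}
5A\ge2A+3>\frac{\log(q-2)}{\log2g}\;.
\end{equation}

\emph{One selection network.}
Fix $1\le a\le A$ and $q\le v\le T-q$. Let $k=(2g)^a$ and $m=k^2$. For
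$x\in\{0,1\}^m$ consider the following run. The packets that start in slots up to
$v+m$ have price $1$, and all later packets have price $0$. For
$c=m,m-1,\dots,1$, slot $v+c$ is \emph{opened} before the trades of round
$v-g(c-1)$. Its packet then expires if $x_c=0$. These rounds are positive and $g$
apart. From the first of them on, the slots $v+1,\dots,v+m$ are at positions at
most
\begin{equation}
\label{equ:pos}
m+g(m-1)+1\le2gm\le q-2\;.
\end{equation}
Each of them is opened by round $v$, so it holds an idle packet at that moment.

The slots up to $v+m$ that have not been opened form a prefix of the queue with
price $1$, so they do not trade. The slots after $v+m$ keep price $0$ and do not
trade either. Let $\mathcal N(v,a)$ consist of the pairs, in rounds up to $v+k$,
that join two slots which are already open. This is a comparator network on $m$
wires that does not depend on $x$, and the run evaluates it on the input $x$.

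There are no expiries after round $v$, and slot $v+c$ is not paired after round
$v+c$. Exactness in rounds $v+1,\dots,v+k$ thus means that $\mathcal N(v,a)$
brings the $k$ largest entries of $x$ to the slots $v+1,\dots,v+k$. By
\eqref{equ:alekseev} and $m-k\ge m/2$,
\begin{equation}
\label{equ:one}
\frac{|\mathcal N(v,a)|}{m}\ge\frac a2\log2g\;.
\end{equation}

\emph{Adding the networks.}
Let every network $\mathcal N(v,a)$ charge $1/m$ to each of its pairs. Consider a
pair of positions $i<j$ in some period of round $t$. If it belongs to
$\mathcal N(v,a)$, then $i\le2gm$ by \eqref{equ:pos}, and
\[
v+1\le t+i-1\le v+m,\qquad t\le v+k\;.
\]
For fixed $a$ this leaves at most $\min(m,i+k)$ values of $v$. Successive values
of $m$ differ by a factor $4g^2$. So at most one $a$ has $i/(2g)\le m<i$, and it
charges the pair at most $1$. The values of $a$ with $m\ge i$ charge it at most
\[
\sum_{a:\,m\ge i}\Bigl(\frac im+\frac1k\Bigr)\le\frac43+1\;.
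\]
Each pair is thus charged less than $4$, and only pairs of the first $T$ rounds
are charged. For $T\ge2q$, summing \eqref{equ:one} over $v$ and $a$ gives
\[
4P(T)\ge(T-2q)\sum_{a=1}^A\frac a2\log2g\ge(T-2q)\,\frac{A^2}{4}\log2g\;.
\]
Now apply \eqref{equ:A}. For $T<2q$ there is nothing to prove. \qed
\end{proof}

\begin{corollary}
For $1\le g\le q^{1/\log\log q}$, the least number of pairs per round of an exact
scheme is $\Theta(\log^2q/\log2g)$, both in the worst case and on long-run
average.
\end{corollary}

\begin{proof}
In this range $\log q\log\log q=O(\log^2q/\log2g)$, so
Theorem~\ref{the:expiryUB} gives the upper bound. If $(2g)^3\le q-2$, the lower
bound is Theorem~\ref{the:expiryLB}. Otherwise $\log^2q/\log2g=O(\log q)$, and
Theorem~\ref{the:basic} suffices. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With constant prices and no binding budgets or delay limits, bilateral trades can
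produce the optimal schedule of a full, initially ordered queue. They need only
two trading periods and $O(\log q\log\log q)$ predefined pairs per round. If one
packet may expire in every round, the cost of exact service rises to
$\Theta(\log^2q)$ pairs.

The upper bounds are asymptotic. They inherit the large constants of~\cite{AKS},
and we have not counted the work of computing the pairs. The main question left
open is whether the factor $\log\log q$ is needed for constant prices, that is,
whether comparator networks can maintain a priority queue as cheaply as they
sort.

\end{document}
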